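# Randomized Partition Trees for Nearest Neighbor Search in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized partition tree finds the exact Euclidean nearest neighbor of a query, except with a probability that is essentially linear in a potential function $\Phi$. This function is defined in every normed space, and we ask what becomes of the guarantee there. For every norm on $\mathbb R^d$ we give a balanced tree with failure probability $O(\Lambda\sqrt{\log d})$, where $\Lambda$ is the sum of $\sqrt\Phi$ over the levels. The tree is built in expected polynomial time from oracles for the norm and for projection onto its dual ball, given a Euclidean norm that approximates the norm within a factor $\mathrm{poly}(d)$. We then show that both square roots are necessary for a single tree whose rules have short descriptions. For large $d$, $\Lambda\ge d^{-1/6}$ and a wide range of leaf sizes, there is a norm in which every such tree has worst-case failure probability $\Omega(\min\{1,\Lambda\sqrt{\log d}\})$. For these trees the linear guarantee is false already in the nuclear norm. The lower bound comes from a new isoperimetric inequality for orthogonal decompositions of Euclidean space.

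## 1 Introduction

In nearest neighbor search, a set $S\subset\mathbb R^d$ of $n$ points is preprocessed so that the point closest to a query $q$ can be found quickly. A randomized partition tree (RP-tree) [4, 5] splits $S$ recursively, sends $q$ to one leaf, and scans the at most $n_0$ points stored there. Dasgupta and Sinha [5] bounded its failure probability on every Euclidean instance by a potential function $\Phi$, which compares the nearest neighbor distance with the distances to the other points. Sinha and Keivani [16] showed that nearly the same bound holds for sparse split directions, which take much less space. Both papers treat $\Phi$ as a measure of how difficult a query is. Since $\Phi$ involves only distances, one would like to know whether it plays this role for other norms, such as those used to compare matrices or histograms.

Work on general norms has concentrated on approximate search. Andoni, Naor, Nikolov, Razenshteyn and Waingarten [1, 2] obtained approximation factors subpolynomial in $d$, with preprocessing time exponential in $d$. Naor's average John theorem [12] embeds the square root of any $d$-dimensional norm in Hilbert space with quadratic average distortion $O(\sqrt{\log d})$. Its embedding comes from a duality argument. Kush, Nikolov and Tang [9] turned computable average embeddings into data structures, and constructed such embeddings for $\ell_p$ and for Schatten norms with $p\le2$.

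These results suggest a bound of order $\sqrt{\Phi\log d}$ per level, but they do not say whether the square root is needed. The Hamming cube forces it for embeddings into Hilbert space, yet a coordinate cut of the cube fails with probability $O(\Phi)$. Expanders in $\ell_\infty^d$ give a lower bound of order $\Phi\log d$, which is still linear in $\Phi$. Our contributions are the following.

- For every norm we construct a balanced tree with failure probability $O(\Lambda\sqrt{\log d})$, where $\Lambda$ sums $\sqrt\Phi$ over the levels (Theorem 1). In the oracle model of Section 2.2 it is built in expected polynomial time. For $n_0\ge d\log d$ it occupies $O(n)$ words beyond the data.
- We prove a matching lower bound for single trees whose root-to-leaf paths have short descriptions, a class that includes our tree (Theorem 5). The bounds agree up to a constant factor for large $d$, $d^{-1/6}\le\Lambda\le1$ and $d^2\log^2n\le n_0\le\min\{n/2,\exp(d^{1/5})\}$.
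- In the same class, failure probability of order $\sqrt\Phi$ is unavoidable for the nuclear norm (Corollary 6). The proof also shows that the exponent $1/2$ in the average John theorem cannot be raised by replacing Hilbert space with $L_1$ (Corollary 7).

Section 2 reviews the RP-tree and describes the new tree. Section 3 analyzes it, Section 4 proves the lower bound, and Section 5 concludes. The auxiliary lemmas are proved in the supplementary material. Throughout, $c,c_i,C$ denote positive absolute constants, which we have not optimized.

## 2 Euclidean and general Randomized Partition Tree

### 2.1 Overview of Euclidean RP-tree

The points of $S$ are distinct. Let $r_i$ be the distance from $q$ to its $i$-th nearest neighbor. The potential function is

$$\Phi_m=\frac1m\sum_{i=2}^m\frac{r_1}{r_i}.$$

For $m\ge2$ we have $r_1/r_m\le2\Phi_m$. An RP-tree splits a cell at a random fractile along a random direction. It *fails* if the leaf of $q$ does not contain the nearest neighbor. In Euclidean space this has probability at most the sum of $\Phi_m\ln(2e/\Phi_m)$ over a geometric sequence of cell sizes $m$ [5]. For general norms the corresponding quantity will be

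$$\Lambda=\sum_{j:\ n_0/4<2^j<n/2}\sqrt{\Phi_{2^j}} .$$

### 2.2 RP-tree for an arbitrary norm

Write $\|\cdot\|$ for the given norm and $|\cdot|$ for the Euclidean norm. We assume that

$$|x|/\kappa\le\|x\|\le|x|,\qquad\text{and put}\quad \ell=12+\lceil2\log_2\kappa\rceil. \tag{1}$$

By John's theorem, every norm satisfies (1) with $\kappa=\sqrt d$ after a linear change of coordinates. Any $\kappa=\mathrm{poly}(d)$ gives $\ell=O(\log d)$.

Let $\mathcal D$ be the unit ball of the dual norm, and let $\mathrm{Proj}$ be Euclidean projection onto $\mathcal D$. An *operation* is a step of real arithmetic, a Gaussian or uniform sample, an evaluation of $\|\cdot\|$, or an evaluation of $\mathrm{Proj}$. The last of these is a convex quadratic minimization over $\mathcal D$.

The tree projects a nonlinear image of the data onto a random direction. This image is assembled from maps of the form

$$\phi(x)=\sqrt{\frac{s}{8R}}\ \mathrm{Proj}\Big(\frac{x-o}{s}\Big), \tag{2}$$

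with a center $o$ and a scale $s$ supplied by Lemma 3. As in [1, 9], a cell with a dense, isolated ball is instead split by distance. Below, $\mathrm{Ball}$ denotes a closed ball of $\|\cdot\|$.

**Algorithm 1** MakeTree$(X)$, first called with $X=S$

1. If $X$ has at most $n_0$ points, return a leaf containing $X$.
2. Let Rule = ChooseRule$(X)$.
3. Return Rule, together with MakeTree of the accepted points and MakeTree of the rejected points.

**Algorithm 2** ChooseRule$(X)$

1. Find $z\in X$ and the least $R$ such that $\mathrm{Ball}(z,R)$ contains at least half of $X$, minimizing $R$ over $z$. Let $Y=X\cap\mathrm{Ball}(z,2R)$.
2. If $|Y|\le3|X|/4$, pick $\rho$ uniformly from $[R,2R]$ and return Rule$(x)=(\|x-z\|\le\rho)$.
3. Let $\Psi$ be the empty map. While there is $y\in Y$ for which $Y'=\{x\in Y:|\Psi(x)-\Psi(y)|\le1\}$ has at least $0.9|Y|$ points, apply Lemma 3 to $Y'$, with the grid through $z$, and append the coordinates of the resulting $\phi$ to $\Psi$.
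4. Draw a standard Gaussian vector $g$. Let $I$ be the interval from the $\lceil|Y|/200\rceil$-th smallest to the $\lceil|Y|/200\rceil$-th largest value of $\langle g,\Psi(x)\rangle$ over $x\in Y$. Repeat this step until $I$ has length at least $1/2$.
5. Pick $v$ uniformly from $I$ and $\rho$ uniformly from $[2R,3R]$. Return Rule$(x)=(\|x-z\|\le\rho\text{ and }\langle g,\Psi(x)\rangle\le v)$.

## 3 Analysis of the tree for nearest neighbor search

### 3.1 Proof sketch

Projection onto $\mathcal D$ makes every map (2) Hölder continuous with exponent $1/2$. The difficulty is to choose $o$ and $s$ so that the data do not collapse. The map $\mathrm{Proj}(x/s)$ is the gradient of a smoothed version of the norm. As $s$ doubles $\ell$ times, the average smoothed distance from the data to their best center falls from order $R$ to nearly zero. Each drop is bounded by the variance of $\phi$ at that scale, so some scale has variance of order at least $1/\ell$. This is an explicit version of Naor's theorem [12] for sets of bounded diameter. Concatenating $O(\ell)$ such maps spreads a constant fraction of the cell, and a Gaussian projection then splits it.

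### 3.2 Proof of main result

**Theorem 1.** *Let the norm satisfy (1), and let $n>n_0\ge8$. Algorithm 1 uses an expected $\mathrm{poly}(n,d,\kappa)$ operations and builds a tree with $O(n/n_0)$ nodes and depth $O(1+\log(n/n_0))$. Each internal node stores $O(d\ell)$ numbers, and its rule takes $O(d\ell)$ operations, of which $O(\ell)$ are oracle calls. For every query $q$ and nearest neighbor $p$ of $q$,*

$$\Pr(p\text{ is not in the leaf of }q)\le C\Lambda\sqrt\ell .$$

*Proof.* Consider a cell $X$ with $m>n_0$ points. A rule from step 2 accepts between $m/2$ and $3m/4$ of them. A rule from step 5 almost surely sends at least $|Y|/200$ points of $Y$ to each side. Hence each child has at least $3m/800$ points. Together with Lemmas 3 and 4, this gives the bounds on size, depth and time.

Let $r^*=r_{\lceil m/2\rceil}$. We claim that

$$\Pr(\text{the rule separates }p\text{ from }q)\le C\sqrt{\ell\,r_1/r^*}. \tag{3}$$

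If $p$ and $q$ both lie outside $\mathrm{Ball}(z,3R)$, the rule rejects both. Otherwise $\|q-z\|\le3R+r_1$. Since $\mathrm{Ball}(z,R)$ contains at least $m/2$ data points, it follows that $r^*\le4R+r_1$. If $r_1\ge R$, then $r_1/r^*\ge1/5$ and (3) is trivial.

So suppose that $r_1<R$, which gives $r^*\le5R$. The radius $\rho$ separates the two points with probability at most $r_1/R$. Given $g$, the threshold $v$ separates them with probability at most $2|\langle g,\Psi(p)-\Psi(q)\rangle|$. By Lemma 4, the vector $g$ is a Gaussian conditioned on an event of probability at least $1/25$. The separation probability is therefore at most

$$\frac{r_1}{R}+50\,|\Psi(p)-\Psi(q)|\le\frac{r_1}{R}+50\sqrt{\frac{200\,\ell\,r_1}{R}},$$

which proves (3).

Now follow the path of $p$. Inequality (3) holds at each node, conditionally on the rules above it. For each $j$, only $O(1)$ nodes of the path have size in $(2^{j+1},2^{j+2}]$. At such a node $r_1/r^*\le r_1/r_{2^j}\le2\Phi_{2^j}$. If the node is internal, then $n_0/4<2^j<n/2$. Summing over the path completes the proof. ∎

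**Corollary 2.** *A forest of $L$ independent trees retrieves at most $Ln_0$ points and fails with probability at most $(C\Lambda\sqrt\ell)^L$. If $\Phi_m\le A\,m^{-1/d_0}$ for all $m$, where $d_0\ge1$, then two trees fail with probability $O(\ell d_0^2A\,n_0^{-1/d_0})$.*

*Proof.* The trees fail independently. Under the stated condition, summing a geometric series gives $\Lambda=O(d_0\sqrt A\,n_0^{-1/(2d_0)})$. ∎

The proof of Theorem 1 used the following two lemmas.

**Lemma 3.** *Let $Y'$ be a finite set of diameter at most $4R$, whose average distance from every point of $\mathbb R^d$ is at least $R/8$. In $\mathrm{poly}(|Y'|,d,\kappa)$ operations one can find $s\in\{2^jR/16:0\le j<\ell\}$ and $o$ such that the map (2) has the following properties.*

*(a) $|\phi(x)-\phi(y)|^2\le\|x-y\|/(4R)$ for all $x,y\in\mathbb R^d$.*

*(b) The average of $|\phi(x)-\phi(y)|^2$ over $x,y\in Y'$ is at least $1/(128\ell)$.*

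*The center $o$ lies within Euclidean distance $O(\kappa^3R)$ of $Y'$, on any prescribed cubic grid of spacing $R/(64\ell\sqrt d)$.*

**Lemma 4.** *Every set $Y'$ in step 3 satisfies the hypotheses of Lemma 3. The loop ends after at most $800\ell$ rounds, and then $|\Psi(x)-\Psi(y)|^2\le200\ell\|x-y\|/R$ for all $x,y\in\mathbb R^d$. Each trial in step 4 succeeds with probability at least $1/25$.*

## 4 Lower bound

### 4.1 Trees with short descriptions

Unions of Voronoi cells give a partition that never fails, so a lower bound has to restrict the rules. Following [3], we restrict only the length of their descriptions.

A *$B$-bit tree* is a randomized algorithm that maps $S$ to a binary partition tree, each of whose leaves holds the at most $n_0$ data points in its cell. It is subject to two conditions.

- Each rule is given by a nonempty word of a fixed prefix-free code. The word may name data points, at a cost of at least one bit each. The accepted set is a fixed measurable function of the word, the named points, the position of the node, and a random seed independent of $S$.
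- For every $S$, with probability at least $3/4$, the words on each root-to-leaf path have total length at most $B$.

The rules may have any shape, and computation is not limited.

With $\kappa=\sqrt d$, the tree of Section 2.2 is a $B_0$-bit tree for $B_0=O((d\log^2d+\log n)\log n)$. Indeed, a rule names four data points, which determine $z$, $R$ and the ends of $I$. It lists $O(\ell)$ scales and grid points, of $O(d\log d)$ bits each, and the number of the successful trial in step 4. Everything else comes from the seed.

### 4.2 The norm and a proof sketch

Kassabov [7] proved that the groups $\mathrm{Sym}(N)$ have generating sets of bounded size whose Cayley graphs have spectral gap bounded away from zero. Every permutation is a product of two involutions. Hence there are involutions $\tau_1,\dots,\tau_h$, with $h=O(1)$, and an absolute constant $\gamma>0$ with the following property. In every unitary representation of $\mathrm{Sym}(N)$, the operator

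$$T=\tfrac12\Big(\mathrm{Id}+\tfrac1h\textstyle\sum_j\tau_j\Big)$$

has spectrum in $[0,1-\gamma]$ on the orthogonal complement of the invariant vectors.

Let $N\ge2$, and let $\mathcal G$ be the graph on $[N]$ whose edges are the transpositions of the $\tau_j$. It is connected and has degree at most $h$. Let $t$ be the largest integer with $(h+1)^{t-1}\le N/2$. Then $t\ge c\log N$, and from each vertex at least half of the vertices are at distance $t$ or more.

Let $b\ge2$ be even and put $k=Nb$. Our space consists of the tuples $Z=(Z_a)_{a\in[N]}$ of symmetric $k\times k$ matrices with $\sum_aZ_a=0$. Its norm is

$$\|Z\|=\max\Big\{\sum_a\operatorname{tr}(Z_aF_a):\ F_a\text{ symmetric},\ \|F_a-F_{a'}\|_{\rm op}\le1\text{ for every edge }aa'\Big\}. \tag{4}$$

This is a transportation norm for matrix-valued measures, of the kind studied in [14]. Its dimension is at most $N^3b^2$. For $N=2$ it is the nuclear norm of $Z_1$.

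Index the coordinates of $\mathbb R^k$ by $[N]\times[b]$, and let $E_a$ project onto the block $\{a\}\times[b]$. For $U\in O(k)$ put

$$x(U)=(UE_aU^\top-\mathrm{Id}/N)_{a\in[N]}.$$

Thus a point assigns mutually orthogonal $b$-dimensional subspaces to the vertices of $\mathcal G$. Let $\mu$ be the law of $x(U)$ for Haar distributed $U$.

Let $K_j$ be the product of copies of $SO(2b)$, with one factor acting on each pair of blocks exchanged by $\tau_j$. Let $G_j\in K_j$ act in each factor, independently, as a rotation by a uniform angle in a uniformly random plane. A *near pair* is $(x(U),x(UG_j))$ with $j$ uniform in $[h]$.

A near pair is closer than an independent pair by a factor of order $b\log N$. Nevertheless, every balanced set separates near pairs with probability $\Omega(1/\sqrt b)$. The proof has two parts. Within $K_j$, one large rotation in a random plane disturbs a set at least as much, up to a constant, as rotations by about $1/\sqrt b$ in all planes. About $\sqrt b$ repetitions of the latter make a move of constant size. Next, a set that is almost invariant under every $K_j$ is almost trivial.

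### 4.3 Proof of the lower bound

**Theorem 5.** *For all sufficiently large $d$ and all $\lambda\in[d^{-1/6},1]$ there is a norm on $\mathbb R^d$ with the following property. Let $8\le n_0\le\exp(d^{1/5})$, $n\ge2n_0$ and $1\le B\le c\lambda n_0$. For every $B$-bit tree there are a set $S$ of $n$ points and a query $q$, with a unique nearest neighbor and with $\Lambda\le\lambda$, on which the tree fails with probability at least*

$$c\min\{1,\lambda\sqrt{\log d}\}.$$

If also $n_0\ge d^2\log^2n$, then $B_0\le c\lambda n_0$ for large $d$. So for $B_0\le B\le c\lambda n_0$, the best failure probability of a $B$-bit tree, in the worst norm and over instances with $\Lambda\le\lambda$, is $\Theta(\min\{1,\lambda\sqrt{\log d}\})$.

*Proof.* Apply Lemmas 9 and 10 to $f(U)=1_A(x(U))$. Since $h=O(1)$, every measurable set $A$ satisfies

$$\Pr(A\text{ separates a near pair})\ge\frac{c_1}{\sqrt b}\,\mu(A)(1-\mu(A)). \tag{5}$$

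**Parameters.** Let $N=\lfloor d^{1/9}\rfloor$ and $\epsilon=\lambda^2/144$. Let $b$ be the least even integer with $bt\ge32/\epsilon$. For large $d$ we have $b\le d^{1/3}$, so the space (4) has dimension at most $d$. Extend its norm to $\mathbb R^d$ by a direct sum. Note that

$$b^{-1/2}\ge c_2\min\{1,\lambda\sqrt{\log d}\}\ge c_2\lambda .$$

**The instance.** Draw $2n_0$ independent near pairs $(x_i,q_i)$. The set $S$ consists of the $x_i$ and $n-2n_0$ fixed points, each at distance at least $4Nn/(\epsilon n_0)$ from the support of $\mu$.

By Lemma 8 and the bound on $n_0$, with probability at least $7/8$ all distances between the $x_i$ are at least $kt/4$. Call this event $\mathcal E$. On $\mathcal E$, the query $q_i$ is within $4N$ of $x_i$, and at least $kt/4-4N\ge4N/\epsilon$ from every other $x_{i'}$. So $x_i$ is its unique nearest neighbor, and

$$\Phi_m\le\frac{2n_0\epsilon}{m}+\frac{\epsilon n_0}{n}\le\frac{3\epsilon n_0}{m}. \tag{6}$$

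Summing a geometric series gives $\Lambda\le12\sqrt\epsilon=\lambda$.

**Sampling.** Fix all the randomness of the algorithm. The words and turns along a path of total length at most $B$ form a string of at most $2B$ bits. There are fewer than $2^{2B+1}$ such strings. Each defines a cell $A$ that depends on at most $B\le n_0/8$ named points.

Fix a string and condition on the points it names. The remaining pairs are independent of $A$. By the Hoeffding and Chernoff bounds and by (5), both of the following hold except with probability $3\exp(-c_3n_0/\sqrt b)$.

1. The fraction of the unnamed $x_i$ in $A$ is within $1/16$ of $\mu(A)$. Hence the fraction of all the $x_i$ in $A$ is within $1/8$ of $\mu(A)$.
2. If $1/8\le\mu(A)\le5/8$, then $A$ separates at least $c_4n_0/\sqrt b$ of the pairs.

If the constant in $1\le B\le c\lambda n_0$ is small enough, a union bound shows that both statements hold for all strings with probability at least $7/8$.

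**The tree.** With probability at least $1/2$, this event, the event $\mathcal E$ and the bound on path lengths all hold. Start at the root and repeatedly enter a child that contains at least half of the current $x_i$. Stop when at most $n_0$ of them remain, which happens at the latest at a leaf. The cell $A$ reached contains between a quarter and a half of the $x_i$. By statements 1 and 2, it separates at least $c_4n_0/\sqrt b$ pairs, and the tree fails on the query of each such pair.

The event $\mathcal E$ does not depend on the algorithm's randomness. By averaging, there are an outcome in $\mathcal E$ and an index $i$ for which the failure probability is at least $c_4/(4\sqrt b)$. ∎

**Corollary 6.** *Let $b\ge32$ be even, and give the symmetric $2b\times2b$ matrices the nuclear norm. Let $8\le n_0\le\exp(cb^2)$, $n\ge2n_0$ and $1\le B\le cn_0/\sqrt b$. Every $B$-bit tree fails with probability $\Omega(1/\sqrt b)$ on some instance with $\sum_{n_0/4<2^j\le n}\Phi_{2^j}=O(1/b)$.*

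*Proof.* Repeat the proof of Theorem 5 with $N=2$, $t=1$ and $\epsilon=32/b$, and sum (6). ∎

The nuclear norm is known not to embed linearly in $L_1$ with bounded distortion [15]. Inequality (5) gives an obstruction for nonlinear maps and average distances.

**Corollary 7.** *Let $1/2\le\omega\le1$. Suppose that a map $\psi$ from the space (4) to $L_1$ satisfies $\|\psi(x)-\psi(y)\|_1\le\|x-y\|^\omega$. Then, for independent $x,y\sim\mu$,*

$$\mathbb E\|\psi(x)-\psi(y)\|_1\le\frac{C}{b^{\omega-1/2}(\log N)^\omega}\ \mathbb E\|x-y\|^\omega .$$

*For $\omega>1/2$ the loss is therefore polynomial in the dimension, already for the nuclear norm.*

*Proof.* An $L_1$ distance is an integral of cut distances. Integrating (5) bounds the left side by $C\sqrt b\,(4N)^\omega$. Lemma 8 gives $\mathbb E\|x-y\|^\omega\ge(Nbt/4)^\omega/3$. ∎

We now state the lemmas used above. Here $\|\cdot\|_2$ is the norm of $L^2(O(k))$ under Haar probability measure, and $\Pi_j$ averages a function over right translations by $K_j$.

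**Lemma 8.** *A near pair is at distance at most $4N$. Two independent samples from $\mu$ are at distance at least $kt/4$ with probability at least $\max\{1/3,\,1-e^{-ck^2}\}$.*

**Lemma 9.** *Every measurable $f:O(k)\to\{0,1\}$ satisfies*

$$\|f-\Pi_jf\|_2^2\le80\lceil\sqrt b\,\rceil\,\Pr\big(f(U)\ne f(UG_j)\big).$$

**Lemma 10.** *If $f\in L^2(O(k))$ is invariant under right translation by the block diagonal group $O(b)^N$, then $\operatorname{Var}f\le C\max_j\|f-\Pi_jf\|_2^2$.*

## 5 Conclusion

The potential function controls exact nearest neighbor search in every normed space, but through its square root. For a single tree with short descriptions, and in the parameter range above, the worst-case failure probability is $\Theta(\min\{1,\Lambda\sqrt{\log d}\})$. This is tight as a bound in terms of $\Lambda$. It leaves room for better bounds on instances where many levels contribute equally to $\Lambda$. The lower bound does not cover forests or overlapping cells, and Corollary 2 shows that a second tree already squares the failure probability. It remains open to characterize the norms in which one tree achieves the linear guarantee.

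## Supplementary material

### A.1 Proof of Lemma 3

Consider the Moreau envelope of the norm,

$$H_s(x)=\max_{u\in\mathcal D}\big(\langle u,x\rangle-s|u|^2/2\big).$$

It is convex. Its gradient is the maximizer $u_s(x)=\mathrm{Proj}(x/s)$, which is $(1/s)$-Lipschitz. By (1), $\mathcal D$ lies in the Euclidean unit ball. So $H_s$ is 1-Lipschitz, and

$$\|x\|-s/2\le H_s(x)\le\min\{\|x\|,\ |x|^2/(2s)\}. \tag{7}$$

Projection onto a convex set is firmly nonexpansive, which gives

$$s|u_s(x)-u_s(y)|^2\le\langle u_s(x)-u_s(y),x-y\rangle\le2\|x-y\|.$$

This proves (a) for every $o$ and $s$.

For (b), let $\mathbb E$ denote the average over $x\in Y'$. Let $M(s)=\min_o\mathbb EH_s(x-o)$, attained at $o_s$. The vectors $u_x=u_s(x-o_s)$ have mean zero. Put $V(s)=s\,\mathbb E|u_x|^2$. For every $o$,

$$\mathbb EH_{2s}(x-o)\ge\mathbb E\big(\langle u_x,x-o\rangle-s|u_x|^2\big)=M(s)-V(s)/2 .$$

Thus $M(s)-M(2s)\le V(s)/2$.

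Let $s_j=2^jR/16$, so that $s_\ell\ge256\kappa^2R$. By (7), $M(s_0)\ge3R/32$ and $M(s_\ell)\le(4\kappa R)^2/(2s_\ell)\le R/32$. Hence $V(s)\ge R/(8\ell)$ for some $s=s_j$ with $j<\ell$.

It remains to compute a suitable center. By (7), $o_s$ is within Euclidean distance $O(\kappa^3R)$ of every point of $Y'$. Gradient descent with step size $s$, started at such a point, stays within this distance. After $O(\kappa^6\ell)$ steps it is within $R/(128\ell)$ of the minimum value [13]. Rounding to the grid gives a point $o$ within $R/(64\ell)$ of the minimum value.

A convex function with $(1/s)$-Lipschitz gradient satisfies [13]

$$H_s(y)\ge H_s(y')+\langle u_s(y'),y-y'\rangle+\tfrac s2|u_s(y)-u_s(y')|^2 .$$

Take $y=x-o$ and $y'=x-o_s$, and average. The linear term vanishes, so $s\,\mathbb E|u_s(x-o)-u_x|^2\le R/(32\ell)$. By the triangle inequality for standard deviations, $\sqrt s\,u_s(x-o)$ has variance at least $R/(32\ell)$. Multiplying by $2/(8R)$ gives (b). The algorithm tries all $\ell$ scales and keeps the one with the largest variance. ∎

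### A.2 Proof of Lemma 4

The set $Y$ has diameter at most $4R$. By the minimality of $R$, every open ball of radius $R/2$ contains less than half of $X$. Since $|Y'|\ge0.9\cdot\frac34|X|$, at least a quarter of $Y'$ lies outside any such ball. So the hypotheses of Lemma 3 hold.

Consider the average over $x,y\in Y$ of $\min\{5,|\Psi(x)-\Psi(y)|^2\}$. Before a round, pairs in $Y'$ have squared distance at most 4. The round adds at most 1, by Lemma 3(a), so the truncation does not affect these pairs. By Lemma 3(b), the average increases by at least $0.81/(128\ell)$. It never exceeds 5, so there are at most $800\ell$ rounds. Summing Lemma 3(a) over the rounds gives the bound on $\Psi$.

When the loop ends, more than a tenth of the ordered pairs in $Y$ have $|\Psi(x)-\Psi(y)|>1$. Each such pair has projections at least $1/2$ apart with probability more than $0.6$. So the expected fraction of pairs with projections at least $1/2$ apart exceeds $0.06$. Fewer than $|Y|/100$ points project outside $I$, so this fraction is below $0.02$ whenever $I$ is shorter than $1/2$. A trial therefore succeeds with probability at least $0.04$. ∎

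### A.3 Proof of Lemma 8

Let $Z=x(UG_j)-x(U)$. For each transposition $aa'$ of $\tau_j$ we have $Z_a=-Z_{a'}$, and all other components vanish. A plane rotation differs from the identity by at most 4 in nuclear norm, so $Z_a$ has nuclear norm at most 8. There are at most $N/2$ transpositions, and (4) gives $\|Z\|\le4N$.

Now fix $U'$ and put $P'_a=U'E_aU'^\top$. Let $\Delta(a,a')$ be the distance in $\mathcal G$, truncated at $t$. The matrices $F_a=\sum_{a'}\Delta(a,a')P'_{a'}$ are feasible in (4), and $\operatorname{tr}(P'_aF_a)=0$. Therefore

$$\|x(U)-x(U')\|\ge\Xi(U):=\sum_a\operatorname{tr}(UE_aU^\top F_a).$$

We have $0\le\Xi\le kt$ and $\mathbb E\,\Xi=(b/N)\sum_{a,a'}\Delta(a,a')\ge kt/2$. So $\Xi\ge kt/4$ with probability at least $1/3$.

Since $\|F_a\|_{\rm op}\le t$, the function $\Xi$ is $2t\sqrt k$-Lipschitz in the Frobenius norm. Its law is the same on $SO(k)$ as on $O(k)$. For $k\ge4$, an $L$-Lipschitz function on $SO(k)$ falls $u$ below its mean with probability at most $\exp(-cku^2/L^2)$ [11]. Taking $u=kt/4$ gives the remaining bound. ∎

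### A.4 Proof of Lemma 9

**Step 1: a fourth moment bound.** Fix an irreducible unitary representation of $SO(2b)$, and let $\overline{\operatorname{tr}}$ be its normalized trace. For a coordinate plane $e$, let $J_e$ be the Hermitian generator of rotations in $e$. Let $w$ be a uniformly random eigenvalue of $J_{12}$, counted with multiplicity. It is an integer. Put $\sigma=\mathbb Ew^2$. We claim that

$$\Pr(w\ne0)\ge\min\{1,\sigma\}/38. \tag{8}$$

The Casimir operator $\sum_eJ_e^2$ is the scalar $\binom{2b}2\sigma$. Square it and take the normalized trace. Every term $\overline{\operatorname{tr}}(J_e^2J_{e'}^2)$ is nonnegative, and the terms with disjoint $e,e'$ are all equal. Hence

$$\overline{\operatorname{tr}}(J_{12}^2J_{34}^2)\le\sigma^2\binom{2b}2\Big/\binom{2b-2}2\le6\sigma^2. \tag{9}$$

Restrict the representation to $\mathfrak{so}(4)=\mathfrak{su}(2)\oplus\mathfrak{su}(2)$. On an irreducible component, the joint eigenvalues of $(J_{12},J_{34})$ are $(\xi+\zeta,\xi-\zeta)$. Here $\xi$ and $\zeta$ are independent, and each is uniform on a set of the form $\{-l,-l+1,\dots,l\}$. Put $\alpha=\mathbb E\xi^2$ and $\beta=\mathbb E\zeta^2$. Then $\mathbb E\xi^4=(9\alpha^2-\alpha)/5$, and likewise for $\zeta$. It follows that

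$$\mathbb E(\xi+\zeta)^4\le\tfrac{24}5(\alpha^2+\beta^2),\qquad \mathbb E(\xi^2-\zeta^2)^2\ge\tfrac45(\alpha^2+\beta^2)-\tfrac15(\alpha+\beta).$$

Combine these inequalities, average over the components and use (9). This gives

$$\mathbb Ew^4\le6\,\overline{\operatorname{tr}}(J_{12}^2J_{34}^2)+\tfrac65\sigma\le36\sigma^2+\tfrac65\sigma .$$

The Cauchy–Schwarz inequality $\sigma^2\le\mathbb Ew^4\cdot\Pr(w\ne0)$ now proves (8).

**Step 2: comparing two kinds of noise.** For a random $G\in K_j$ independent of $U$, write $\mathcal N(G)=\Pr(f(U)\ne f(UG))$. Decompose $f=\sum_Vf_V$ into isotypic components under right translation by $K_j$. If the law of $G$ is invariant under conjugation, Schur's lemma gives

$$\mathcal N(G)=2\sum_V\big(1-\chi_V(G)\big)\|f_V\|_2^2, \tag{10}$$

where $\chi_V(G)$ is the real part of the expected normalized trace of $G$ in $V$.

Each $V$ is a tensor product of irreducible representations of the factors of $K_j$. Let $w_i$ and $\sigma_i$ be the quantities of Step 1 for factor $i$, and put $\sigma_V=\sum_i\sigma_i$. Averaging over a uniform angle gives $\chi_V(G_j)=\prod_i\Pr(w_i=0)$. By (8),

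$$1-\chi_V(G_j)\ge1-e^{-\min\{1,\sigma_V\}/38}\ge\min\{1,\sigma_V\}/40 .$$

Define a random element $W$ of the Lie algebra of $K_j$ as follows. In each factor choose a uniformly random decomposition into $b$ orthogonal planes. Give the planes independent angular velocities, uniform in $[-\pi,\pi]$. Let $\theta=1/\lceil\sqrt b\,\rceil$. From $1-\cos y\le y^2/2$ we get

$$1-\chi_V(e^{\theta W})\le\min\Big\{2,\ \frac{\theta^2}2\cdot\frac{\pi^2}3\,b\,\sigma_V\Big\}\le2\min\{1,\sigma_V\}.$$

Therefore $\mathcal N(e^{\theta W})\le80\,\mathcal N(G_j)$.

**Step 3: following a geodesic.** This step adapts the rotation argument of [8]. Every consecutive pair in the sequence $U,Ue^{\theta W},Ue^{2\theta W},\dots,Ue^W$ has the same law. A union bound gives $\mathcal N(e^W)\le\theta^{-1}\mathcal N(e^{\theta W})$.

The element $e^W$ is uniform on a random maximal torus. So $\chi_V(e^W)=\dim V_0/\dim V$, where $V_0$ is the zero weight space. Let $V$ be nontrivial. The raising operators together map $V_0$ injectively into the direct sum of the weight spaces of the positive roots, because a nonzero vector in their common kernel would be a highest weight vector of weight zero. Thus $\chi_V(e^W)\le1/2$, and (10) gives $\mathcal N(e^W)\ge\|f-\Pi_jf\|_2^2$. Combining the three inequalities for $\mathcal N$ proves the lemma. ∎

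### A.5 Proof of Lemma 10

Put $\eta=\max_j\|f-\Pi_jf\|_2$ and $\delta(G)=\|f(\cdot\,G)-f\|_2$. The function $\delta$ is symmetric and subadditive. It vanishes on $O(b)^N$ and is at most $2\eta$ on each $K_j$.

**Step 1: permutations.** Let $(\nu_1,\dots,\nu_b)\in\mathrm{Sym}(N)^b$ act on coordinates by $(a,i)\mapsto(\nu_i(a),i)$. If every $\nu_i$ is either the identity or $\tau_j$, the permutation matrix lies in $K_j$ up to diagonal signs, so $\delta\le2\eta$. If every $\nu_i$ belongs to $\{\mathrm{id},\tau_1,\dots,\tau_h\}$, the matrix is a product of $h$ such matrices, so $\delta\le2h\eta$.

Let $T_i$ be the operator $T$ of Section 4.2 for the $i$-th factor. Then $\|f-T_1\cdots T_bf\|_2\le2h\eta$. The $T_i$ commute, so their product has spectrum in $[0,1-\gamma]$ on the complement of the $\mathrm{Sym}(N)^b$-invariant functions. Hence $f$ is within $2h\eta/\gamma$ of an invariant function, and $\delta\le4h\eta/\gamma$ on all of $\mathrm{Sym}(N)^b$.

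Now take any permutation of the $k$ coordinates. Joining the block of each coordinate to the block of its image gives a $b$-regular bipartite multigraph. By König's theorem this graph splits into $b$ perfect matchings. The permutation is therefore an element of $\mathrm{Sym}(N)^b$, preceded and followed by permutations within blocks. So $\delta\le4h\eta/\gamma$ on every permutation matrix.

**Step 2: tori.** For a perfect matching $\mathcal M$ of the $k$ coordinates, let $\Pi_{\mathcal M}$ average over independent rotations in its $k/2$ planes. Since $b$ is even, these rotations are conjugate, by a permutation matrix, to elements of $O(b)^N$. Hence

$$\|f-\Pi_{\mathcal M}f\|_2\le8h\eta/\gamma. \tag{11}$$

**Step 3: the Kac walk.** The function $f$ is invariant under a reflection, so we may restrict it to $SO(k)$ without changing its variance or (11). For a coordinate plane $e$, let $Q_e$ be the identity minus the average over rotations in $e$. It is an orthogonal projection. The Kac walk on $SO(k)$ has spectral gap at least $c/k$ [6, 10], which means that $\binom k2^{-1}\sum_eQ_e\succeq c/k$ on functions of mean zero. So on these functions

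$$\mathcal L:=\frac1{k-1}\sum_eQ_e\succeq\gamma'$$

for an absolute constant $\gamma'>0$.

Let $\mathcal M$ be uniformly random and put $X=\sum_{e\in\mathcal M}Q_e$. Then $\Pi_{\mathcal M}X=0$, $\mathbb EX=\mathcal L$, and

$$\mathbb EX^2=\mathcal L+\frac1{(k-1)(k-3)}\sum_{e\cap e'=\emptyset}Q_eQ_{e'} .$$

Each plane shares a coordinate with $2(k-2)$ other planes, and $Q_eQ_{e'}+Q_{e'}Q_e\succeq-Q_e-Q_{e'}$. Expanding $(\sum_eQ_e)^2$ therefore bounds the last sum by $(k-1)^2\mathcal L^2+2(k-2)(k-1)\mathcal L$. As $k\ge4$, we obtain $\mathbb EX^2\preceq3\mathcal L^2+5\mathcal L$.

Let $f_0=f-\mathbb Ef$ and $f_1=\mathcal L^{-1}f_0$. By the Cauchy–Schwarz inequality and (11),

$$\|f_0\|_2^2=\mathbb E\langle f-\Pi_{\mathcal M}f,\,Xf_1\rangle\le\frac{8h\eta}\gamma\,\langle f_1,(\mathbb EX^2)f_1\rangle^{1/2}\le\frac{8h\eta}\gamma\Big(3+\frac5{\gamma'}\Big)^{1/2}\|f_0\|_2 .$$

Thus $\operatorname{Var}f\le C\eta^2$. ∎
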